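\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{example}{Example}
\newtheorem{rem}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\wt}{\widetilde}

\title{A Short Proof of a Converse Lyapunov Result for\\ Switched Systems with Average Dwell-Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Della Rossa and Tanwani characterized, by multiple Lyapunov functions, a bound on the solutions of a switched system that decays with time and grows with the number of switches. Their theorem concerns finitely many well-posed, forward complete subsystems that are locally Lipschitz away from a common equilibrium. We give a short and complete proof under the same assumptions. The Lyapunov functions are defined as suprema over finite compositions of flows, with an extra discount for each factor. The Lyapunov inequalities then follow from two identities. Locally, only boundedly many factors matter, so Lipschitz continuity away from the equilibrium follows from compactness in finite dimensions. No estimate of reachable sets is needed, and solutions may reach the equilibrium in finite time.
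\end{abstract}

\section*{Introduction}

A switched system with stable subsystems can be destabilized by fast switching. Hespanha and Morse~\cite{HM} showed how to exclude this with one Lyapunov function per mode. If each function decays exponentially along its own subsystem, and any two are comparable up to a constant factor, then stability holds for signals with a sufficiently large \emph{average dwell-time}. Conditions with nonlinear rates are given in~\cite{LTL}.

Converse results were first obtained for other classes of signals: see~\cite{MG} for arbitrary switching, \cite{Wirth} for linear systems with dwell-time, and~\cite{DR} for nonlinear systems with two-sided bounds on the switching intervals. For average dwell-time, Della Rossa and Tanwani~\cite[Theorem~1]{DT} identified the exact property that the inequalities of~\cite{HM} express. It is a bound on solutions in terms of the elapsed time and the number of switches, called $\tau$-UGB. Their result is Theorem~\ref{thm:main} below, and theirs is the only earlier proof of it that we know.

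That proof takes a weighted supremum over switching signals. It uses a smoothing lemma for comparison functions, a lemma counting the switches of concatenated signals, and a limiting argument for the inequality between modes. The main difficulty is the Lipschitz continuity of the supremum, which is sketched in an appendix along the lines of~\cite{LSW,TP}. There the time horizon is truncated, trajectories are compared on a reachable set that is taken to be compact, and finite-time convergence is left to a modification of the argument. As we show by an example, that reachable set can be unbounded.

Our proof rests on two changes. First, we replace signals by finite compositions of flows in which \emph{zero durations are allowed}. The inequality between modes is then obtained by inserting the identity map. Second, we observe that cubing the assumed bound creates an exponential margin \emph{in the number of switches} as well as in time. Locally, the supremum therefore runs over finitely many compact, finite-dimensional families of functions, and no comparison of trajectories is required beyond the textbook regularity of a single flow. We use no result of~\cite{DT} and no other converse theorem.

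Several ingredients have precedents. Exponentially weighted suprema are classical, see~\cite{TP}. The indexing by the initial mode and the form of the weight come from~\cite{DT}, where a power of the bound is used to gain a margin in time. Weights involving both time and jumps occur in the converse theorems for hybrid systems of~\cite{CTG}. Positive switching costs, which rule out chattering, are standard in optimal switching~\cite{CE}. Our contribution is to extract such a cost from the $\tau$-UGB bound itself and to deduce regularity from it.

Section~\ref{sec:class} fixes the setting. Section~\ref{sec:ugb} recalls the $\tau$-UGB property and contains our only lemma, together with the example. The theorem is proved in Section~\ref{sec:main}, the linear case is treated in Section~\ref{sec:linear}, and Section~\ref{sec:conclusions} concludes.

\medskip\noindent
\textbf{Notation:} We write $\R_+=[0,\infty)$ and $|\cdot|$ for the Euclidean norm. The class $\Lip_0(\R^n,\R^p)$ consists of the maps $\R^n\to\R^p$ that are locally Lipschitz on $\R^n\setminus\{0\}$. The class $\cK_\infty$ consists of the increasing homeomorphisms of $\R_+$. Numbered items of~\cite{DT} refer to its arXiv version.

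\section{Class of Systems and Switching Signals}\label{sec:class}

Let $\cI=\{1,\dots,m\}$. Throughout, the vector fields $f_1,\dots,f_m$ satisfy the standing assumption of~\cite{DT}.

\begin{assumption}\label{ass}
For each $i\in\cI$, we have $f_i\in\Lip_0(\R^n,\R^n)$ and $f_i(0)=0$. From every $x\in\R^n$, the equation $\dot x=f_i(x)$ has a unique forward Carath\'eodory solution $\Phi_i(\cdot,x)$, and this solution is defined on all of $\R_+$.
\end{assumption}

The fields may be discontinuous, or even unbounded, at the origin. By uniqueness, each $\Phi_i$ is a semiflow, and a solution that reaches the origin stays there. For $W:\R^n\to\R$, we set
\[
D^+_{f_i}W(x):=\limsup_{h\to0^+}\frac{W(\Phi_i(h,x))-W(x)}{h}.
\]

Let $\cS$ be the set of right-continuous signals $\sigma:\R_+\to\cI$ with finitely many discontinuities in each bounded interval. For $\sigma\in\cS$, the solution of
\begin{equation}\label{eq:sys}
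\dot x(t)=f_{\sigma(t)}(x(t))
\end{equation}
starting at $x$ is denoted by $\Phi_\sigma(\cdot,x)$. As in~\cite{DT}, $N_\sigma(0,t)$ counts the switching instants in $[0,t)$, with $0$ counted as one of them. Thus $N_\sigma(0,0)=0$, and for $t>0$ it is the number of maximal subintervals of $[0,t)$ on which $\sigma$ is constant.

\begin{defn}[Words]
A \emph{word} is a sequence $w=(i_1,t_1)\cdots(i_k,t_k)$ of $k\geq1$ letters, with modes $i_l\in\cI$ and durations $t_l\geq0$. Consecutive modes may coincide. We set
\[
k_w:=k,\qquad T_w:=t_1+\dots+t_k,\qquad \Phi_w:=\Phi_{i_k}(t_k,\cdot)\circ\dots\circ\Phi_{i_1}(t_1,\cdot).
\]
\end{defn}

Running the letters of positive duration in order, and then keeping a constant mode, gives a signal $\sigma\in\cS$ with
\begin{equation}\label{eq:word}
\Phi_w=\Phi_\sigma(T_w,\cdot),\qquad N_\sigma(0,T_w)\leq k_w.
\end{equation}

\section{Jump Dependent Boundedness: Review and a First Result}\label{sec:ugb}

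\begin{defn}[{\cite[Definition~3]{DT}}]
Let $\tau>0$. System~\eqref{eq:sys} is \emph{$\tau$-dependent uniformly globally bounded} ($\tau$-UGB) if there are $\eta_1,\eta_2\in\cK_\infty$ and $\alpha_0\geq0$ such that
\begin{equation}\label{eq:ugb}
|\Phi_\sigma(t,x)|\leq\eta_1\big(e^{\alpha_0\tau N_\sigma(0,t)}e^{-(1+\alpha_0)t}\eta_2(|x|)\big),\qquad\forall\,\sigma\in\cS,\ x\in\R^n,\ t\in\R_+.
\end{equation}
\end{defn}

A signal with average dwell-time $\tau$ and chattering bound $N_0$ satisfies $N_\sigma(0,t)\leq N_0+t/\tau$. For such signals, \eqref{eq:ugb} gives the uniform decay estimate $|\Phi_\sigma(t,x)|\leq\eta_1(e^{\alpha_0\tau N_0-t}\eta_2(|x|))$.

We need the standard theorem on dependence on initial data~\cite[Section~8]{Amann}: \emph{the maximal flow of a locally Lipschitz vector field on an open set $\Omega\subset\R^n$ has an open domain in $\R\times\Omega$, and is locally Lipschitz in $(t,x)$ on that domain.}

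\begin{lemma}\label{lem:flow}
If system~\eqref{eq:sys} is $\tau$-UGB, then each $\Phi_i$ is continuous on $\R_+\times\R^n$, and is Lipschitz near every point $(t,x)$ with $\Phi_i(t,x)\neq0$.
\end{lemma}

\begin{proof}
If $\Phi_i(t,x)\neq0$, the solution avoids the origin on $[0,t]$, and the theorem just quoted applies with $\Omega=\R^n\setminus\{0\}$.

It remains to check continuity when $\Phi_i(t,x)=0$. For a constant signal, \eqref{eq:ugb} gives
\[
|\Phi_i(s,y)|\leq\kappa(|y|):=\eta_1\big(e^{\alpha_0\tau}\eta_2(|y|)\big),\qquad\forall\,s\in\R_+,\ y\in\R^n.
\]
This settles the case $x=0$. If $x\neq0$ and $\delta>0$, choose $s<t$, shortly before the solution first vanishes, with $0<|\Phi_i(s,x)|<\delta$. For $(t',x')$ near $(t,x)$ we have $t'>s$ and, by the first paragraph, $|\Phi_i(s,x')|<\delta$. Hence $|\Phi_i(t',x')|\leq\kappa(\delta)$, which is arbitrarily small.
\end{proof}

\subsection{$\tau$-UGB does not imply bounded reachable sets}

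This subsection is not used in the proof. It explains why we bound the number of switches and not only the time. The time rescaling below is borrowed from~\cite[Example~3.5]{MGSW}, see also~\cite{MH}.

\begin{example}\label{ex}
On $\R^2$, let
\[
f_i(x)=(1+|x|^2)A_ix,\qquad A_1=\begin{bmatrix}-1&4\\0&-1\end{bmatrix},\qquad A_2=A_1^\top.
\]
The forms $q_1=x_1^2+16x_2^2$ and $q_2=16x_1^2+x_2^2$ satisfy $\langle\nabla q_i(x),A_ix\rangle\leq-q_i(x)$ and $q_i\leq16q_j$. So Assumption~\ref{ass} holds, and the functions $W_i=q_i^2$ satisfy~\eqref{eq:lyap} below with $\alpha=1$ and $\tau=\ln256$. By the sufficiency part of Theorem~\ref{thm:main}, the system is $\tau$-UGB. As the fields are smooth, no nonzero solution reaches the origin.

The matrix $e^{A_2}e^{A_1}$ has the eigenvalue $\lambda=e^{-2}(9+4\sqrt5)>1$. Let $v$ be a corresponding eigenvector, and let $z$ be the solution from $v$ of the linear system that alternates $A_1$ and $A_2$ on unit intervals. Then $z(s+2)=\lambda z(s)$, so $C:=\int_0^\infty|z(s)|^{-2}\,ds$ is finite. For $r>0$, each finite arc of $rz$ becomes a solution of~\eqref{eq:sys} in the new time
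\[
t(s)=\int_0^s\frac{du}{1+r^2|z(u)|^2}\leq\frac{C}{r^2}.
\]
Thus all the points $\lambda^l rv$, $l=1,2,\dots$, are reachable from $rv$ within time $C/r^2$.
\end{example}

The sketch in~\cite[Appendix~B]{DT} uses compactness of the closure of the set reachable from a compact neighborhood of a point, within a horizon of at least $1/\varepsilon$, where $\varepsilon>0$ is fixed. In Example~\ref{ex}, this set is unbounded for the point $rv$ and initial mode $1$ when $r$ is large. This affects only that step of the sketch. The theorem itself holds as stated, as we now prove.

\section{The Converse Lyapunov Result for $\tau$-UGB}\label{sec:main}

\begin{thm}[{\cite[Theorem~1]{DT}}]\label{thm:main}
Let Assumption~\ref{ass} hold and let $\tau>0$. System~\eqref{eq:sys} is $\tau$-UGB if and only if there exist $W_1,\dots,W_m\in\Lip_0(\R^n,\R)$, $\wt\alpha_1,\wt\alpha_2\in\cK_\infty$ and $\alpha\geq0$ such that, for all $i,j\in\cI$ and $x\in\R^n$,
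\begin{subequations}\label{eq:lyap}
\begin{gather}
\wt\alpha_1(|x|)\leq W_i(x)\leq\wt\alpha_2(|x|),\label{eq:sandwich}\\
D^+_{f_i}W_i(x)\leq-(1+\alpha)W_i(x),\label{eq:decay}\\
W_j(x)\leq e^{\alpha\tau}W_i(x).\label{eq:jump}
\end{gather}
\end{subequations}
\end{thm}

\begin{proof}
\emph{(Sufficiency):} This is the classical argument of~\cite{HM}. By~\eqref{eq:sandwich}, $W_i$ is continuous also at the origin. The function $t\mapsto e^{(1+\alpha)t}W_i(\Phi_i(t,x))$ is therefore continuous, and by~\eqref{eq:decay} its upper right Dini derivative is everywhere nonpositive. Hence it is nonincreasing. Applying this on each interval where $\sigma$ is constant, and~\eqref{eq:jump} at each switch, we get
\[
\wt\alpha_1(|\Phi_\sigma(t,x)|)\leq e^{\alpha\tau N_\sigma(0,t)}e^{-(1+\alpha)t}\,\wt\alpha_2(|x|).
\]
This is~\eqref{eq:ugb} with $\eta_1=\wt\alpha_1^{-1}$, $\eta_2=\wt\alpha_2$ and $\alpha_0=\alpha$.

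\medskip\noindent
\emph{(Necessity): Step 1, construction.} Assume~\eqref{eq:ugb} and set
\[
\alpha:=3\alpha_0+1,\qquad a(r):=\Big(\int_0^1\eta_1^{-1}(sr)\,ds\Big)^3,\qquad b(r):=\eta_2(r)^3.
\]
Then $a,b\in\cK_\infty$ and $a(r)\leq\eta_1^{-1}(r)^3$. For $r>0$ the integral equals $\frac1r\int_0^r\eta_1^{-1}(u)\,du$, so $a$ is $C^1$ on $(0,\infty)$. For every word $w$ and every $i\in\cI$, define
\[
F_w(x):=e^{(1+\alpha)T_w-\alpha\tau k_w}\,a(|\Phi_w(x)|),\qquad
W_i(x):=\sup\{F_w(x)\mid w\text{ has first mode }i\}.
\]
By~\eqref{eq:word} and~\eqref{eq:ugb}, we have $a(|\Phi_w(x)|)\leq e^{3\alpha_0\tau k_w-3(1+\alpha_0)T_w}\,b(|x|)$. Since $3\alpha_0=\alpha-1$, this reads
\begin{equation}\label{eq:key}
F_w(x)\leq e^{-(T_w+\tau k_w)}\,b(|x|).
\end{equation}

\medskip\noindent
\emph{Step 2, the inequalities.} The one-letter word $(i,0)$ and~\eqref{eq:key} give
\[
e^{-\alpha\tau}a(|x|)\leq W_i(x)\leq b(|x|),
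\]
which is~\eqref{eq:sandwich}. If $w$ has first mode $i$ and $w^h$ is obtained by adding $h\geq0$ to its first duration, then
\[
F_{w^h}(x)=e^{(1+\alpha)h}F_w(\Phi_i(h,x)).
\]
Taking the supremum over $w$ gives $W_i(\Phi_i(h,x))\leq e^{-(1+\alpha)h}W_i(x)$, and hence~\eqref{eq:decay}. If $w$ has first mode $j$, then placing the letter $(i,0)$ in front of it gives
\[
F_{(i,0)w}(x)=e^{-\alpha\tau}F_w(x).
\]
Taking the supremum over $w$ gives~\eqref{eq:jump}.

\medskip\noindent
\emph{Step 3, regularity.} Let $B$ be a closed ball not containing the origin. By~\eqref{eq:sandwich}, there is $c>0$ with $W_i\geq c$ on $B$. By~\eqref{eq:key}, there is $R\geq\tau$ such that $F_w\leq c$ on $B$ whenever $T_w+\tau k_w>R$. Hence, for $x\in B$,
\begin{equation}\label{eq:finite}
W_i(x)=\sup\big\{\max\{F_w(x),c\}\ \big|\ w\text{ has first mode }i,\ \ T_w+\tau k_w\leq R\big\}.
\end{equation}
These words use only finitely many mode sequences $(i_1,\dots,i_k)$. Fix one, and regard $F_w(x)$ as a function $G(t_1,\dots,t_k,x)$ on $\R_+^k\times\R^n$. By Lemma~\ref{lem:flow}, $G$ is continuous, so $\max\{G,c\}$ is constant near any point where $G=0$. At a point where $G>0$ we have $\Phi_w(x)\neq0$, so no intermediate state of the composition is zero. By Lemma~\ref{lem:flow} and the regularity of $a$, the function $G$ is Lipschitz near that point.

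Thus $\max\{G,c\}$ is locally Lipschitz, and hence Lipschitz on the compact set $[0,R]^k\times B$. The functions in~\eqref{eq:finite} therefore have a common Lipschitz constant on $B$, which their supremum $W_i$ inherits.
\end{proof}

\begin{rem}[The value of $\alpha$]
The theorem asserts no relation between $\alpha$ and $\alpha_0$, but the proof yields any prescribed $\alpha>\alpha_0$. Given $\varepsilon>0$, replace the exponent $3$ by $p=1+2\varepsilon$ and take $\alpha=p\alpha_0+\varepsilon$. The factor in~\eqref{eq:key} becomes $e^{-\varepsilon(T_w+\tau k_w)}$, and the rest is unchanged. The argument does not give $\alpha=\alpha_0$. In particular, for $\alpha_0=0$ it does not reprove the existence of a common Lyapunov function, a separate statement for which we refer to~\cite{MG}.
\end{rem}

\section{The Case of Linear Subsystems}\label{sec:linear}

For linear subsystems, convexity replaces Step 3 and no margin is needed. We recover~\cite[Corollary~1]{DT}.

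\begin{cor}
Let $f_i(x)=A_ix$ for $i\in\cI$, and let $\tau,\rho>0$ and $\alpha\geq0$. There is $M>0$ such that
\[
|\Phi_\sigma(t,x)|\leq Me^{\alpha\tau N_\sigma(0,t)}e^{-(\rho+\alpha)t}|x|,\qquad\forall\,\sigma\in\cS,\ x\in\R^n,\ t\in\R_+,
\]
if and only if there are norms $v_1,\dots,v_m$ on $\R^n$ with $D^+_{f_i}v_i\leq-(\rho+\alpha)v_i$ and $v_j\leq e^{\alpha\tau}v_i$ for all $i,j\in\cI$.
\end{cor}

\begin{proof}
Sufficiency follows as in Theorem~\ref{thm:main}, using the equivalence of norms. For necessity, set $F_w(x):=e^{(\rho+\alpha)T_w-\alpha\tau k_w}|\Phi_w(x)|$. Each $F_w$ is a norm, and $F_w(x)\leq M|x|$ by~\eqref{eq:word}. So the supremum $v_i$ over the words with first mode $i$ is a norm. The two identities of Step 2, with $\rho+\alpha$ in place of $1+\alpha$, give the inequalities.
\end{proof}

\section{Conclusions}\label{sec:conclusions}

We have proved the characterization of $\tau$-UGB from~\cite{DT} under its original assumptions. The central estimate is~\eqref{eq:key}. It bounds both the duration and the number of switches of the trajectories that matter locally, and so reduces regularity to a question in finite dimensions. We have not addressed the conjecture of~\cite{DT} that uniform global asymptotic stability under average dwell-time $\tau$, for each chattering bound separately, already implies $\tau$-UGB.

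\end{document}
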